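# A DIRECTION-BASED EXTRAGRADIENT METHOD FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES THAT ARE REGULAR NEAR ONE DUAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a double-projection method with line search for variational inequalities in a real Hilbert space. The operator is continuous and quasi-monotone on an open set containing the feasible set. We prove that the method stops at a solution or converges weakly to one if the operator is uniformly continuous near a single dual solution at which it does not vanish. If it vanishes there, two further conditions are imposed on the same neighborhood; for pseudo-monotone operators they follow from sequential weak continuity on that neighborhood. Neither weak nor uniform continuity is required elsewhere. For pseudo-monotone operators, a safeguarded variant also allows discontinuities away from the dual solution set. These hypotheses are weaker than those of a convergence theorem of Peyvand, which we show to be false for the original algorithm in infinite dimensions.

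*Key words and phrases:* Variational inequality; Quasi-monotonicity; Pseudo-monotonicity; Extragradient method; Line search; Weak convergence.

*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C33.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $\Omega\supset C$ be open, and let $F:\Omega\to H$. We consider the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

Its solution set is denoted by $S$. The set of dual (Minty) solutions is

$$S_D=\{p\in C:\langle F(y),y-p\rangle\ge0\ \ \forall y\in C\}.$$

The extragradient method of Korpelevich [8] has the form

$$y_n=P_C(x_n-\lambda_nF(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda_nF(y_n)).$$

A line search removes the need to know a Lipschitz constant [4, 5]. In finite dimensions, compactness makes local regularity uniform on bounded sets. This is the setting of the results for locally Lipschitz or continuous operators in [10, Theorem 3.4] and [11, 14, 18].

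In infinite dimensions, the published convergence theorems that we know for this type of method use global hypotheses. Vuong [16] treated pseudo-monotone operators that are Lipschitz and sequentially weakly continuous. Thong, Shehu and Iyiola [15] replaced the Lipschitz condition by uniform continuity. Weak continuity can be relaxed to weak lower semicontinuity of $\|F\|$; see, for example, [13]. For quasi-monotone operators, Liu and Yang [9] assume Lipschitz continuity, sequential weak continuity, $S_D\neq\emptyset$, and that $F$ has finitely many zeros in $C\setminus S_D$.

Peyvand [12] introduced a line search that permits a longer second step. His Theorem 3.5 asserts weak convergence when $S\ne\emptyset$ and $F$ is pseudo-monotone, sequentially weakly continuous and only *locally* Lipschitz. Pseudo-monotonicity is defined there on all of $H$, and the proof uses it outside $C$. The proof also assumes that a locally Lipschitz map is Lipschitz on bounded sets, which is false in infinite dimensions.

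This paper makes the following contributions.

(1) We prove weak convergence of a modified method for operators that are continuous and quasi-monotone on $\Omega$ (Theorem 3.7). All further hypotheses concern one arbitrarily small ball around one point $u\in S_D$. On that ball $F$ must be uniformly continuous. If $F(u)\ne0$, nothing more is needed. If $F(u)=0$, a sign condition and a demiclosedness condition are imposed on the ball. The hypotheses of [12, Theorem 3.5] are a special case (Corollary 3.8).

(2) The method is Fejér monotone with respect to $S_D$, and $x_{n+1}$ depends only on $x_n$. It uses no anchor, no averaging of past iterates and no stored half-spaces.

(3) For pseudo-monotone operators satisfying the same local hypothesis, a safeguarded variant needs continuity only near $S_D$ (Theorem 3.9).

(4) Some change of the algorithm is necessary: [12, Theorem 3.5] fails even for a monotone operator (Example 4.1).

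We keep Peyvand's rule for the second step. We normalize the operator values, restart the search from a fixed step, and add a short correction built from $x_n$ and the last rejected trial point. The main tool is a four-point argument (Lemma 3.4). It shows that where $F(w)$ is almost orthogonal to $w-u$, the direction of $F(w)$ can be recovered from values of $F$ near $u$. An abrupt change of direction therefore forces the correction to reduce the distance to $u$.

Several ingredients have precedents. Normalization and the ball argument of Lemma 3.3 are standard for quasiconvex and generalized monotone problems [6, 7]. Unsuccessful trial points are reused in the null steps of bundle-type methods [7, 17]. Normalized subgradient methods for convex minimization need regularity only near a minimizer [3]. For monotone operators, information passes along segments by the transportation formula [2]. That formula adds monotonicity inequalities, and Lemma 3.4 replaces it when only signs are known.

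Section 2 collects preliminaries. Section 3 presents and analyzes the two algorithms. Section 4 contains examples, and Section 5 concludes.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $B(u,r)$ for a closed ball. When $F(w)\ne0$, we put

$$N(w)=\frac{F(w)}{\|F(w)\|},\qquad \varepsilon_p(w)=\langle N(w),w-p\rangle .$$

Thus $\varepsilon_p(w)\ge0$ for $p\in S_D$ and $w\in C$.

**Lemma 2.1.** *Let $x,d\in H$ and $p\in C$.*

(i) $\langle x-P_Cx,\,p-P_Cx\rangle\le0$.

(ii) *If $z=P_C(x-d)$, then $\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2+2\langle d,p-z\rangle$.*

(iii) *If $y(\lambda)=P_C(x-\lambda d)$ and $0<\lambda\le\mu$, then*

$$\|y(\mu)-y(\lambda)\|\le\Big(\frac\mu\lambda-1\Big)\|x-y(\lambda)\|,\qquad \|x-y(\mu)\|\le\frac\mu\lambda\|x-y(\lambda)\|.$$

*Proof.* Parts (i) and (ii) are standard [1]. By (i), $y(\lambda)$ is the projection of $y(\lambda)+\frac\mu\lambda(x-\lambda d-y(\lambda))$. Nonexpansiveness of $P_C$ gives the first inequality of (iii), and the triangle inequality gives the second. ∎

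**Definition 2.1.** On a given set, $F$ is called

a) *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$;

b) *pseudo-monotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

c) *quasi-monotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$;

d) *sequentially weakly continuous* if $x_k\rightharpoonup x$ implies $F(x_k)\rightharpoonup F(x)$.

Clearly a) implies b), and b) implies c). The next two lemmas are elementary and well known.

**Lemma 2.2.** *The set $S_D$ is closed and convex. A point of $S_D$ at which $F$ is continuous belongs to $S$. If $F$ is pseudo-monotone on $C$, then $S\subset S_D$.*

**Lemma 2.3.** *If nonnegative sequences satisfy $a_{n+1}\le a_n-b_n+c_n$ and $\sum c_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

## 3. THE PROPOSED METHODS AND CONVERGENCE ANALYSIS

We use the following assumptions.

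**A1:** $F$ is continuous and quasi-monotone on $\Omega$.

**A2:** There are $u\in S_D$ and $r>0$ such that $B(u,r)\subset\Omega$, $F$ is uniformly continuous on $B(u,r)$, and one of the following holds:

(a) $F(u)\neq0$;

(b) $F(u)=0$, $\langle F(z),z-u\rangle\ge0$ on $B(u,r)$, and
$$z_k\in C\cap B(u,r),\quad z_k\rightharpoonup z,\quad \|F(z_k)\|\to0\quad\Longrightarrow\quad z\in S_D.$$

Assumption A2 remains true when $r$ is decreased, and it implies that $F$ is bounded on $B(u,r)$. Both assumptions are in force through Theorem 3.7.

---

**Algorithm 1**

**Initialization:** Choose $\sigma,\theta\in(0,1)$, $\gamma>0$ and $x_0\in C$. Put $c=\theta(1-\sigma)/4$. Whenever an iterate or a trial point is a zero of $F$, stop; that point belongs to $S$.

**Step 1.** Write $y(\lambda)=P_C(x_n-\lambda N(x_n))$. If $y(\gamma)=x_n$, stop; then $x_n\in S$. Otherwise let $\lambda_n$ be the first number $\lambda$ among $\gamma,\gamma\theta,\gamma\theta^2,\dots$ such that

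$$\lambda\|N(y(\lambda))-N(x_n)\|\le\sigma\|x_n-y(\lambda)\|. \tag{3.1}$$

Put $y_n=y(\lambda_n)$ and $t_n=\|x_n-y_n\|$. Let $\alpha_n$ be the largest number such that

$$\|\alpha_nN(y_n)-\lambda_nN(x_n)\|\le\sigma t_n. \tag{3.2}$$

**Step 2.** If $\lambda_n=\gamma$, put $\hat y_n=y_n$ and $\rho_n=0$. Otherwise call $n$ a *backtracking index*, and put $\hat y_n=y(\lambda_n/\theta)$ and $\rho_n=ct_n$. Compute

$$x_{n+1}=P_C\Big(x_n-\alpha_nN(y_n)-\frac{\rho_n}{2}\big(N(x_n)+N(\hat y_n)\big)\Big),$$

increase $n$ by one and return to Step 1.

---

**Remark 3.1.** (i) Condition (3.2) is the test of [12] applied to $N$. The number $\alpha_n$ solves a quadratic equation, and $\alpha_n\ge\lambda_n$ by (3.1).

(ii) The correction uses only values already computed in the line search.

(iii) The algorithm, $S$ and $S_D$ do not change when $F$ is multiplied by a positive function. It is therefore enough that some such multiple satisfy A1 and A2.

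**Lemma 3.1.** *The line search ends after finitely many trials.*

*Proof.* By Lemma 2.1(iii), $\|x_n-y(\lambda)\|/\lambda\ge\|x_n-y(\gamma)\|/\gamma>0$ for $\lambda\le\gamma$. As $\lambda\to0$, we have $y(\lambda)\to x_n$ and hence $N(y(\lambda))\to N(x_n)$. ∎

From now on we suppose that the algorithm does not stop.

**Lemma 3.2.** *For all $n$ and all $p\in C$,*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\frac{1-\sigma}{2}t_n^2-2\alpha_n\varepsilon_p(y_n)-\rho_n\big(\varepsilon_p(x_n)+\varepsilon_p(\hat y_n)\big). \tag{3.3}$$

*Moreover,*

$$\|x_n-y_n\|\le t_n,\qquad\|x_n-\hat y_n\|\le t_n/\theta,\qquad \|x_{n+1}-x_n\|\le3t_n. \tag{3.4}$$

*Proof.* Drop the index $n$, and write $x^+=x_{n+1}$ and $b=\|x^+-y\|$. Lemma 2.1(iii) gives $\|\hat y-y\|\le(1/\theta-1)t$. Nonexpansiveness and (3.2) give $b\le\sigma t+\rho\le 2t$. This proves (3.4).

By Lemma 2.1(ii),

$$\|x^+-p\|^2\le\|x-p\|^2-2\alpha\varepsilon_p(y)-\rho\big(\varepsilon_p(x)+\varepsilon_p(\hat y)\big)+I_1+I_2,$$

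where

$$I_1=-\|x-x^+\|^2+2\alpha\langle N(y),y-x^+\rangle,\qquad I_2=\rho\big(\langle N(x),x-x^+\rangle+\langle N(\hat y),\hat y-x^+\rangle\big).$$

Lemma 2.1(i) and (3.2) yield

$$I_1=-t^2-b^2+2\langle x-\alpha N(y)-y,\,x^+-y\rangle\le-t^2-b^2+2\sigma tb.$$

Also $I_2\le ct(t/\theta+2b)$. Since $\sigma+c<1$,

$$I_1+I_2\le-\big(1-(\sigma+c)^2-c/\theta\big)t^2\le-(1-\sigma-2c/\theta)t^2=-\tfrac{1-\sigma}2t^2.\qquad∎$$

Taking $p\in S_D$ in (3.3) and using Lemma 2.3, we obtain

$$\|x_n-p\|\text{ converges for each }p\in S_D,\qquad t_n\to0,\qquad \sum_n\rho_n\big(\varepsilon_u(x_n)+\varepsilon_u(\hat y_n)\big)<\infty. \tag{3.5}$$

The next two lemmas concern only the operator. Put $C_*=\{w\in C:F(w)\ne0\}$, and let $M$ be the closed affine hull of $S_D$.

**Lemma 3.3.** *For each $\bar x\in C\setminus S_D$ there is $q\in C$ such that $\liminf_k\varepsilon_q(w_k)>0$ whenever $w_k\in C_*$ and $w_k\rightharpoonup\bar x$.*

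*Proof.* Choose $q\in C$ with $\langle F(q),\bar x-q\rangle>0$. The sequence $\{w_k\}$ is bounded and $F$ is continuous at $q$. Hence there is $\delta>0$ such that $B(q,\delta)\subset\Omega$ and, for all large $k$,

$$\langle F(q'),w_k-q'\rangle>0\qquad\forall q'\in B(q,\delta).$$

Quasi-monotonicity gives $\langle N(w_k),w_k-q'\rangle\ge0$. The choice $q'=q+\delta N(w_k)$ gives $\varepsilon_q(w_k)\ge\delta$. ∎

**Lemma 3.4.** *Let $w_k,w_k'\in C_*$ converge weakly to $\bar x\notin M$. Suppose that*

$$\|w_k-w_k'\|\to0,\qquad\varepsilon_u(w_k)\to0,\qquad\varepsilon_u(w_k')\to0.$$

*Then $\|N(w_k)-N(w_k')\|\to0$.*

*Proof.* Put $a=F(u)$, and let $\Pi$ be the orthogonal projection onto $a^\perp$; it is the identity if $a=0$. If $a\ne0$, decrease $r$ so that $\|F-a\|\le\|a\|/2$ on $B(u,r)$. Recall that $u\in S$ by Lemma 2.2.

Fix $s\in(0,1/4]$ with $s\|w_k-u\|\le r/4$ and $s\|w_k'-u\|\le r/4$ for all $k$. Put

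$$v_k=w_k-u,\qquad z_{j,k}=u+jsv_k,\qquad f_{j,k}=F(z_{j,k})\quad(j=1,2),\qquad Q=\frac{1-s}{1-2s}.$$

The points $z_{j,k}$ lie in $C\cap B(u,r/2)$. They converge weakly to $\bar z_j=u+js(\bar x-u)$, which lies outside $M$ and hence outside $S_D$.

*Step 1: $\liminf_k\|\Pi f_{j,k}\|>0$ for $j=1,2$.*

If $a=0$, this follows from A2(b). Let $a\ne0$. For fixed $t\in(0,r/2]$, put $z=z_{j,k}+tN(w_k)$. For large $k$,

$$\langle N(w_k),z-w_k\rangle=t-(1-js)\varepsilon_u(w_k)>0.$$

Thus $\langle F(z),z-w_k\rangle\ge0$, which gives $\langle F(z),v_k\rangle\le2t\|F(z)\|$. Let $k\to\infty$ and then $t\to0$. Uniform continuity yields

$$\limsup_k\langle f_{j,k},v_k\rangle\le0.$$

Suppose that $\Pi f_{j,k}\to0$ along a subsequence. Then $N(z_{j,k})\to a/\|a\|$ along it. For every $q\in C$,

$$\varepsilon_q(z_{j,k})=js\langle N(z_{j,k}),v_k\rangle+\langle N(z_{j,k}),u-q\rangle$$

then has upper limit at most $\langle a,u-q\rangle/\|a\|\le0$. This contradicts Lemma 3.3 at $\bar z_j$.

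*Step 2: there are no $\kappa>0$ and bounded sequences $h_k\in a^\perp$, $g_k\in H$ such that, for infinitely many $k$,*

$$\langle N(w_k),g_k\rangle\ge\kappa,\qquad\langle f_{1,k},g_k-2h_k\rangle\ge\kappa,\qquad\langle f_{2,k},h_k-Qg_k\rangle\ge\kappa. \tag{3.6}$$

Suppose that they exist, and consider only these $k$. If $a\ne0$, add a small fixed positive multiple of $a$ to $h_k$ and decrease $\kappa$. Then (3.6) still holds and $\langle a,h_k\rangle>0$. Put

$$\zeta_1=z_{1,k}+th_k,\qquad\zeta_2=z_{2,k}+tg_k.$$

By uniform continuity we can fix $t>0$, independent of $k$, so small that $\zeta_1,\zeta_2\in B(u,r)$ and

$$\langle F(\zeta_1),g_k-2h_k\rangle>0,\qquad\langle F(\zeta_2),h_k-Qg_k\rangle>0. \tag{3.7}$$

We claim that, for large $k$,

$$\langle F(\zeta_1),\zeta_1-u\rangle\ge0,\qquad\langle F(\zeta_2),\zeta_2-w_k\rangle\ge0. \tag{3.8}$$

If $a=0$, the first inequality is part of A2(b). If $a\ne0$, it follows from quasi-monotonicity, because $\langle a,\zeta_1-u\rangle=s\langle a,v_k\rangle+t\langle a,h_k\rangle>0$. The second follows from quasi-monotonicity and $\langle N(w_k),\zeta_2-w_k\rangle\ge t\kappa-\varepsilon_u(w_k)>0$.

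Now write $\zeta_2-\zeta_1$ in two ways:

$$\zeta_2-\zeta_1=(\zeta_1-u)+t(g_k-2h_k)=-\frac{s}{1-2s}(\zeta_2-w_k)-t(h_k-Qg_k).$$

By (3.7) and (3.8), $\langle F(\zeta_1),\zeta_2-\zeta_1\rangle>0$ and $\langle F(\zeta_2),\zeta_2-\zeta_1\rangle<0$. This contradicts quasi-monotonicity.

*Step 3: identification of $N(w_k)$.*

By Step 1, the vectors $e_{j,k}=f_{j,k}/\|\Pi f_{j,k}\|$ are defined and bounded for large $k$. In the Hilbert space $a^\perp\times H$, let $m_k=(h_k,g_k)$ be the point of least norm in the convex hull of

$$(0,N(w_k)),\qquad(-2\Pi e_{1,k},\,e_{1,k}),\qquad(\Pi e_{2,k},\,-Qe_{2,k}).$$

Each of these vectors has inner product at least $\|m_k\|^2$ with $m_k$. If $m_k\not\to0$, then (3.6) holds along a subsequence, contrary to Step 2. Hence there are convex weights $\mu_{0,k},\mu_{1,k},\mu_{2,k}$ with

$$\mu_{2,k}\Pi e_{2,k}-2\mu_{1,k}\Pi e_{1,k}\to0,\qquad \mu_{0,k}N(w_k)+\mu_{1,k}e_{1,k}-Q\mu_{2,k}e_{2,k}\to0.$$

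Since $\|\Pi e_{j,k}\|=1$, the first relation gives $\mu_{2,k}-2\mu_{1,k}\to0$. The second becomes

$$\mu_{0,k}N(w_k)-\mu_{1,k}V_k\to0,\qquad V_k=2Qe_{2,k}-e_{1,k}.$$

The sequence $\{V_k\}$ is bounded, and $\|V_k\|\ge\|\Pi V_k\|\ge2Q-1\ge1$. We have $\mu_{0,k}-\mu_{1,k}\|V_k\|\to0$ and $\mu_{0,k}+3\mu_{1,k}\to1$, so $\liminf_k\mu_{0,k}\ge1/4$. Therefore

$$N(w_k)-V_k/\|V_k\|\to0.$$

The same argument applies to $w_k'$ and the corresponding vectors $V_k'$. Uniform continuity on $B(u,r)$ and Step 1 give $V_k-V_k'\to0$, and the lemma follows. ∎

We return to the iterates.

**Lemma 3.5.** *If $x_{n_k}\rightharpoonup\bar x\notin S_D$, then $n_k$ is a backtracking index for all large $k$, and*

$$\liminf_k\|N(x_{n_k})-N(\hat y_{n_k})\|>0.$$

*Proof.* Work along the subsequence. Let $\hat\lambda_n$ be the trial step that produced $\hat y_n$, and take $q$ from Lemma 3.3. By Lemma 2.1(i),

$$\langle x_n-\hat y_n,\hat y_n-q\rangle\ge\hat\lambda_n\langle N(x_n),\hat y_n-q\rangle\ge\hat\lambda_n\big(\varepsilon_q(x_n)-\|x_n-\hat y_n\|\big).$$

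By (3.4) and (3.5), $\{\hat y_n\}$ is bounded and $\|x_n-\hat y_n\|\to0$. Hence

$$\liminf\|x_n-\hat y_n\|/\hat\lambda_n>0,$$

and in particular $\hat\lambda_n\to0$. So the indices are eventually backtracking indices. Since $\hat y_n$ violates (3.1), we have $\|N(\hat y_n)-N(x_n)\|>\sigma\|x_n-\hat y_n\|/\hat\lambda_n$. ∎

**Lemma 3.6.** *At least one of the following holds:*

(i) *$\{x_n\}$ converges weakly to a point of $S_D$;*

(ii) *all large $n$ are backtracking indices, and $\sum t_n<\infty$.*

*Proof.* *Case 1: there is a weak cluster point $\bar x\notin M$.*

Let $\{e_j\}_{j\geq 1}$ be a finite or countable orthonormal basis of the closed span of the iterates, and put

$$\psi(x)=\sum_j2^{-j}|\langle x-\bar x,e_j\rangle|.$$

This function is $1$-Lipschitz. A subsequence of the bounded sequence $\{x_n\}$ converges weakly to $\bar x$ exactly when $\psi$ tends to zero along it.

There are $\eta>0$ and $n_0$ such that every index in

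$$I=\{n\ge n_0:\psi(x_n)<\eta\}$$

is a backtracking index with $\varepsilon_u(x_n)+\varepsilon_u(\hat y_n)\ge\eta$. Otherwise Lemma 3.5 would give a subsequence of backtracking indices along which $x_n\rightharpoonup\bar x$, both $\varepsilon_u(x_n)$ and $\varepsilon_u(\hat y_n)$ tend to zero, and $\|N(x_n)-N(\hat y_n)\|$ stays away from zero. Since $\|x_n-\hat y_n\|\to0$, this contradicts Lemma 3.4.

At backtracking indices $\rho_n\ge ct_n$, so (3.5) gives $\sum_{n\in I}t_n<\infty$. Choose $m\ge n_0$ with

$$\psi(x_m)<\eta/2,\qquad 3\sum_{n\in I,\ n\ge m}t_n<\eta/2.$$

If $m,\dots,n\in I$, then (3.4) gives $\psi(x_{n+1})\le\psi(x_m)+3\sum_{j=m}^nt_j<\eta$. By induction every $n\ge m$ belongs to $I$, and (ii) holds.

*Case 2: all weak cluster points lie in $M$.*

By (3.5), $\langle x_n,p-u\rangle$ converges for every $p\in S_D$. The difference of two weak cluster points is therefore orthogonal to $M-u$. It also belongs to $M-u$, so it is zero. Thus $x_n\rightharpoonup\bar x$ for some $\bar x\in C$.

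If $\bar x\in S_D$, then (i) holds. Otherwise all large $n$ are backtracking indices by Lemma 3.5. Apply Lemma 3.3 to $\{x_n\}$, $\{y_n\}$ and $\{\hat y_n\}$. It gives $q\in C$ and $\delta>0$ such that $\varepsilon_q\ge\delta$ at all three points for large $n$. Inequality (3.3) with $p=q$ and Lemma 2.3 give $\sum\rho_n<\infty$. Hence (ii) holds. ∎

We can now prove the main result.

**Theorem 3.7.** *Assume A1 and A2. Then Algorithm 1 either stops at a solution of (1.1) or generates a sequence that converges weakly to a solution $x^*$. In the latter case $\|x_n-p\|$ is nonincreasing for every $p\in S_D$, and if $x^*\notin S_D$ the convergence is strong.*

*Proof.* The monotonicity of $\|x_n-p\|$ follows from (3.3). In case (i) of Lemma 3.6 we are done, because $S_D\subset S$.

In case (ii), (3.4) shows that $x_n$ and $\hat y_n$ converge strongly to the same point $x^*\in C$. Suppose that $x^*\notin S$. Then $x^*\notin S_D$ and $F(x^*)\ne0$. Continuity of $N$ at $x^*$ gives $N(x_n)-N(\hat y_n)\to0$, which contradicts Lemma 3.5. ∎

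**Corollary 3.8.** *Let $F$ be continuous and pseudo-monotone on $\Omega$, and uniformly continuous on a ball $B(u,r)\subset\Omega$ around some $u\in S$. Suppose that one of the following holds:*

(i) *$F(u)\ne0$;*

(ii) *on $C\cap B(u,r)$, $F$ is sequentially weakly continuous or, more generally, $\|F\|$ is sequentially weakly lower semicontinuous;*

(iii) *$F$ is monotone on $B(u,r)$.*

*Then Algorithm 1 stops at a solution or converges weakly to one. In particular, this holds under the hypotheses of [12, Theorem 3.5].*

*Proof.* Here $S=S_D$, and it suffices to check A2(b) when $F(u)=0$. We use the radius $r/2$. The sign condition follows from pseudo-monotonicity.

Let $z_k\in C\cap B(u,r/2)$, $z_k\rightharpoonup z$ and $F(z_k)\to0$. Under (ii), $F(z)=0$. Under (iii), passing to the limit gives $\langle F(y),y-z\rangle\ge0$ on $B(u,r)$. Since $z$ is interior to this ball, continuity again gives $F(z)=0$. In both cases $z\in S_D$. ∎

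The following modification allows discontinuities.

---

**Algorithm 2**

Choose $\delta_n>0$ with $\sum\delta_n=\infty$ and $\sum\delta_n^2<\infty$. Proceed as in Algorithm 1, with one exception. If a trial point violates (3.1) and lies within distance $\delta_n$ of $x_n$, abandon the search, call that point $\hat y_n$, and put

$$x_{n+1}=P_C\Big(x_n-\frac{\delta_n}2\big(N(x_n)+N(\hat y_n)\big)\Big).$$

---

**Theorem 3.9.** *Let $F$ be pseudo-monotone on $\Omega$ and continuous on an open set $U$ with $S_D\subset U\subset\Omega$. Assume A2. Then Algorithm 2 stops at a solution of (1.1) or converges weakly to one.*

*Proof.* Each search is finite because $\|x_n-y(\lambda)\|\le\lambda$. By Lemma 2.2, $S=S_D$.

We first check that the point $q$ in the proof of Lemma 3.3 can be taken in $U$. Let $\bar x\in C\setminus S_D$ and $v=P_{S_D}\bar x$. For small $t>0$, the point $z=v+t(\bar x-v)$ lies in $(C\cap U)\setminus S$. Choose $p\in C$ with $\langle F(z),z-p\rangle>0$. For small $\tau>0$, the point $q=z+\tau(p-z)$ lies in $C\cap U$ and satisfies $\langle F(q),z-q\rangle>0$. Since $\langle F(q),v-q\rangle\le0$, it follows that $\langle F(q),\bar x-q\rangle>0$. Thus Lemma 3.3 remains valid. So does Lemma 3.4, which uses no other continuity outside $B(u,r)$.

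Count an abandoned search as a backtracking index, and set $y_n=\hat y_n$, $\alpha_n=0$ and $t_n=\rho_n=\delta_n$ there. Then (3.4) holds. For $p\in C$, nonexpansiveness gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\delta_n\big(\varepsilon_p(x_n)+\varepsilon_p(\hat y_n)\big)+2\delta_n^2.$$

Hence (3.3) holds at every iteration with the summable term $3\delta_n^2$ added on the right. By Lemma 2.3, (3.5) persists. We still have $\rho_n\ge ct_n$ at backtracking indices, so the proofs of Lemmas 3.5 and 3.6 apply unchanged.

Finally, $t_n\ge\theta\delta_n$ at every backtracking index. This is clear for an abandoned search, and otherwise $\delta_n<\|x_n-\hat y_n\|\le t_n/\theta$. Since $\sum\delta_n=\infty$, case (ii) of Lemma 3.6 is impossible. ∎

## 4. EXAMPLES

**Example 4.1 (failure of the original method).** We construct a monotone, locally Lipschitz, sequentially weakly continuous operator with a zero for which Algorithm 1 of [12] does not converge weakly.

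Take $C=H$, $\sigma=0.7$, $\theta=0.9$ and $\alpha_{\max}=1$. At iteration $n$, that algorithm tries the steps $\mu=\theta^j\alpha_n$, $j=0,1,\dots$. It accepts $y_n=x_n-\mu F(x_n)$ as soon as some $\alpha\le\min\{(1+\theta^{-j})\alpha_n,1\}$ satisfies

$$\|\alpha F(y_n)-\mu F(x_n)\|\le\sigma\mu\|F(x_n)\|. \tag{4.1}$$

The largest such $\alpha$ is $\alpha_{n+1}$, and $x_{n+1}=x_n-\alpha_{n+1}F(y_n)$.

Regard $H=\mathbb C\times L^2([1,2];\mathbb C)$ as a real Hilbert space, and define the skew operator

$$A(a,\xi)=(ia,\,i\omega\xi),$$

where $\omega$ is the variable in $[1,2]$. Let $h_n=1/(n+K)$ with $K$ large. All constants in $O(\cdot)$ are absolute.

*An auxiliary run.* Start from $x_0=(1,\mathbf 1)$ and $\alpha_0=h_0$. Run the algorithm for $A$, but discard every trial step larger than $h_n$. Let $\lambda_n$ be the first remaining step. Since $Ax\perp A^2x$, (4.1) reads

$$(\alpha-\lambda_n)^2\|Ax_n\|^2+\alpha^2\lambda_n^2\|A^2x_n\|^2\le0.49\lambda_n^2\|Ax_n\|^2.$$

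As $\|A\|\le2$, induction shows that for large $K$ this step is accepted and

$$0.9h_n<\lambda_n\le h_n,\qquad1.6\lambda_n\le\alpha_{n+1}\le1.7\lambda_n.$$

All discarded steps lie in $(h_n,2h_n]$.

Write $x_n=(a_n,\xi_n)$ and $T_n=\alpha_1+\dots+\alpha_n$. Then $\xi_{n+1}=\chi_n\xi_n$ and $a_{n+1}=\chi_n(1)a_n$, where

$$\chi_n(\omega)=1-i\omega\alpha_{n+1}-\omega^2\alpha_{n+1}\lambda_n=e^{-i\omega\alpha_{n+1}}(1+O(h_n^2)),\qquad 1-0.64\omega^2\lambda_n^2\le|\chi_n|^2\le1.$$

Hence $e^{i\omega T_n}\xi_n=1+O(1/K)$, and this sequence converges uniformly to a function $g$ with $0<|g|\le1$. Since $T_n\to\infty$ and $T_{n+1}-T_n\to0$, the sequence $\{a_n\}$ has no limit. So $\{x_n\}$ does not converge weakly. It remains to modify $A$ so that (4.1) itself rejects the discarded steps.

*Separation.* Let $Z$ be the set of second components of all $x_m$ and $y_m$. Its elements are $w=(1-i\omega\nu)\xi_m$ with $\nu\in\{0,\lambda_m\}$. Let $p=(1-i\omega\mu)\xi_n$ be the second component of a discarded point. We claim that

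$$b_p:=\sup_{w\in Z}\langle w,p\rangle<\|p\|^2. \tag{4.2}$$

For all $m\ge n$ we have $\|w\|^2\le\int(1+\omega^2h_n^2)|\xi_n|^2<\|p\|^2$, which settles these indices. For the finitely many $m<n$, it suffices to show that $\|w\|^2-\|p\|^2<\|p-w\|^2$. Put

$$\Lambda=\sum_{m<j<n}\lambda_j,\qquad\Delta=\mu+T_n-T_m-\nu\ge\mu+0.6\lambda_m+1.6\Lambda.$$

Since $\mu+1.6\Lambda\ge h_{m+1}\ge0.99\lambda_m$, we have $\lambda_m\le\Delta/1.59$ and $\Lambda\le\Delta/1.6$. The bounds on $|\chi_j|$ and $\int_1^2\omega^2d\omega=7/3$ give

$$\|w\|^2-\|p\|^2\le\tfrac73(1.64\lambda_m^2+0.64\Lambda^2)\le2.1\Delta^2.$$

This difference is also $O(1/K)$.

Let $J(\Delta)=\int_1^2|e^{-i\omega\Delta}-1|^2d\omega$. This function is continuous and positive for $\Delta>0$, tends to $2$ at infinity, and satisfies $J(\Delta)/\Delta^2\to7/3$ at zero. Moreover, $p=we^{-i\omega\Delta}(1+O(E))$ with $E=\sum_{j=m}^nh_j^2=O(\min\{\Delta,1\}/K)$. Therefore

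$$\|p-w\|^2=(1+O(1/K))J(\Delta).$$

Fix $\Delta_0>0$ with $J(\Delta)\ge2.2\Delta^2$ on $(0,\Delta_0]$. For large $K$, the desired inequality follows from the bound $2.1\Delta^2$ if $\Delta\le\Delta_0$, and from the bound $O(1/K)$ otherwise. This proves (4.2). Since $b_p\ge\langle\xi_n,p\rangle=\|\xi_n\|^2$, we also have $b_p=1+O(1/K)\ge1/2$.

*The operator.* Let $E_k$ be the finite set of those $p$ for which $k\le T_n<k+1$. Define

$$D_k=\{\xi:\langle\xi,p\rangle\le b_p\ \ \forall p\in E_k\},\qquad\tau_k=\min_{p\in E_k}\operatorname{dist}(p,D_k)>0,$$

$$W_k(\xi)=\frac{\xi-P_{D_k}\xi}{\max\{\tau_k,\operatorname{dist}(\xi,D_k)\}},\qquad W=\sum_kW_k,\qquad F(a,\xi)=A(a,\xi)+(0,10W(\xi)).$$

Each $W_k$ is the gradient of a Moreau envelope of $\operatorname{dist}(\cdot,D_k)$, so it is monotone and Lipschitz [1]. It vanishes on $Z\cup\{0\}$. It factors through a finite-rank projection, so it is sequentially weakly continuous. Since $D_k$ is a polyhedron,

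$$W_k(\xi)=\sum_{p\in E_k}\beta_pp,\qquad\beta_p\ge0,\qquad\beta_p=0\text{ unless }\langle P_{D_k}\xi,p\rangle=b_p. \tag{4.3}$$

Pairing with $P_{D_k}\xi$ and using $\|W_k\|\le1$ gives $\sum\beta_p\le2\|\xi\|$.

As $n\to\infty$, we have $\|p-e^{-i\omega T_n}g\|\to0$, so $p\rightharpoonup0$ by the Riemann–Lebesgue lemma. Also $\|p\|\le2$ and $b_p\ge1/2$. Hence all but finitely many $W_k$ vanish on any given ball of radius $1/8$. Thus $F$ is well defined, monotone and locally Lipschitz, and $F(0)=0$.

To prove weak continuity, let $\|\xi\|\le R$ and $f(t)=\langle\xi,e^{-i\omega t}g\rangle$. This function is $2R$-Lipschitz, and $\int f^2\le2\pi R^2$ by Plancherel's theorem. For $k$ beyond a threshold depending only on $R$, the relation $W_k(\xi)\ne0$ forces $f>1/4$ somewhere in $[k,k+1]$. So the number of nonzero $W_k(\xi)$ is bounded by a constant $L_R$. For every $\eta\in L^2$,

$$\sum_{k\ge l}|\langle W_k(\xi),\eta\rangle|\le2RL_R\sup_{k\ge l,\ p\in E_k}|\langle p,\eta\rangle|\to0\qquad(l\to\infty),$$

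uniformly for $\|\xi\|\le R$. Hence $F$ is sequentially weakly continuous.

*The actual run.* We have $F=A$ at every $x_n$ and $y_n$. Let $z=x_n-\mu Ax_n$ be a discarded point, with second component $p$. Since $\xi_n\in D_k$, we have $\|P_{D_k}p-\xi_n\|=O(1/K)$ for every $k$. By (4.3), every $p'$ with a positive coefficient in some $W_k(p)$ satisfies $\langle\xi_n,p'\rangle=1+O(1/K)$, and hence $\|p'-\xi_n\|=O(K^{-1/2})$.

Let $\beta$ be the sum of all these coefficients. The block containing $p$ has $\|W_k(p)\|=1$, so $\beta\ge1/2$. Thus

$$\frac{F(z)}{10\beta}=(0,\xi_n)+\frac{Ax_n}{10\beta}+O(K^{-1/2}).$$

Here $Ax_n\perp(0,\xi_n)$ and $\|Ax_n\|\le2$. For large $K$, the cosine of the angle between $F(z)$ and $Ax_n$ is therefore at most $1/2$ in absolute value. Consequently

$$\|\alpha F(z)-\mu F(x_n)\|\ge\tfrac{\sqrt3}2\mu\|F(x_n)\|>\sigma\mu\|F(x_n)\|\qquad\forall\alpha\in\mathbb R.$$

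Every discarded step is rejected, and the run for $F$ is the nonconvergent auxiliary run. This disproves [12, Theorem 3.5]. The two algorithms of [12] coincide when $C=H$, so it also disproves [12, Theorem 3.6]. Corollary 3.8 applies to this operator.

**Example 4.2 (operators outside the global hypotheses).** Keep $C=H$ and $A$ as above. Let $F=\varphi A$, where $\varphi:H\to[0,\infty)$ is continuous, positive at $0$ and uniformly continuous near $0$. Then A1 and A2(b) hold with $u=0$, because $A$ is skew, bounded and injective. So Theorem 3.7 applies to both of the following choices.

(i) Let $\{e_j\}_{j\ge1}$ be an orthonormal basis, let $b\ne0$, and put

$$\varphi(x)=(1-\|x-b\|^2)^2+\sum_j2^{-j}\langle x-b,e_j\rangle^2.$$

Since $\varphi>0$, $F$ is pseudo-monotone. We have $b+e_j\rightharpoonup b$ and $F(b+e_j)\to0$, while $F(b)\ne0$. Thus $F$ is not sequentially weakly continuous, and $\|F\|$ is not weakly lower semicontinuous.

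(ii) Let $\varphi(x)=(1-\|x\|^2)^2$. Then $S_D=\{0\}$, while $F$ vanishes on the whole unit sphere. The finiteness condition of [9] fails.

## 5. CONCLUSION

For an operator that is continuous and quasi-monotone on a neighborhood of the feasible set, the local assumption A2 at one dual solution suffices for weak convergence of a Fejér monotone double-projection method. In the pseudo-monotone case, a safeguard also confines the continuity requirement to a neighborhood of the dual solution set. This gives the conclusion sought in [12] under weaker hypotheses, for a modified algorithm, and Example 4.1 shows that the original algorithm cannot achieve it.

We have not established convergence rates, treated the half-space variant of [12], or tested the methods numerically. We also do not know whether uniform continuity in A2 can be weakened to continuity for these algorithms.
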